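# Optimal reward learning ties synaptic variability to uncertainty in large, slowly drifting circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Synapses are noisy, and noise is costly. Aitchison et al. hypothesized that synapses infer their target weights by Bayes' rule and, separately, that their variability reports the resulting uncertainty. Here we derive versions of both hypotheses from reward maximization. We consider $n$ synapses that share one reward. The loss is quadratic, its curvature varies in only $o(n)$ dimensions, and the log-normal target weights drift on a timescale polynomially longer than $n^2$. For large $n$ we find the least achievable loss, with its exact constant, over all learning algorithms, local or not. We then prove that every nearly optimal algorithm has weights that fluctuate around the posterior mean, and that these fluctuations cost half as much as the posterior uncertainty. If the curvature is constant or diagonal, this holds synapse by synapse: in expectation over short epochs, variability is half the posterior variance. In the diagonal case the learning rate must also be proportional to that variance, and a local rule is asymptotically optimal.

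## 1 Introduction

An animal that learns from reward faces a dilemma. To find out whether a synaptic weight should go up or down, it can vary the weight. But every variation moves the weight away from the current best guess, and so costs reward. If the best weights keep changing, the dilemma never goes away. It has long been known that noise can supply the variation [2, 3, 4]. How much noise there should be, and at which synapses, is a harder question.

Aitchison et al. [1] offered an answer in two parts. Under Bayesian Plasticity, a synapse keeps a posterior over its target weight, and the posterior variance sets its learning rate. Under Synaptic Sampling, the variance of the postsynaptic potential (PSP) equals that posterior variance. They put these forward as independent hypotheses. The second was motivated by the need to communicate uncertainty, but was not derived from an objective.

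Here we ask what follows if the only objective is reward. We keep the drifting targets and the form of the reward used in [1]. We take the circuit to be large and the drift slow, and we restrict how the activity visible to the learner affects the loss. In particular, the learner is not told the sign of a synapse's effect on behavior. The learning algorithm is unrestricted: it may be nonlocal, remember everything, and plan its experiments.

We compute the best performance in this setting, and show that any algorithm that comes close to it must match its variability to its uncertainty. The constant of proportionality is one half, where Synaptic Sampling has one.

## 2 Results

The origin of the factor one half is easy to see. Suppose a target weight diffuses with variance $q$ per unit time, and fluctuations of variance $U$ bring in information at rate $kU$. Uncertainty then settles at $X=\sqrt{q/(kU)}$. The loss is $U+X$, which is smallest when $U=X/2$.

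This calculation assumes that information comes only from fluctuations. But reward also depends on the distance to the target, so it is informative even when the weights are held still. A clever algorithm might exploit that. To rule this out we need a precise model.

There are $n$ synapses, with target weights $\theta_{t,i}=e^{\lambda_{t,i}}$. As in [1], the log weights are independent and stationary, with

$$\lambda_{t,i}=\lambda_{t-1,i}-\frac{\lambda_{t-1,i}-m}{\tau}+\sqrt{\frac{2s^2}{\tau}}\,\zeta_{t,i},\qquad \zeta_{t,i}\sim\mathcal N(0,1).\tag{1}$$

If the actual weights on step $t$ are $w_t$, the loss is

$$\ell_t=\frac1n(w_t-\theta_t)^\top H_t(w_t-\theta_t).\tag{2}$$

The curvature matrices $H_t$ describe the visible activity. They are positive semidefinite, i.i.d., and independent of the targets. They lie in a linear space $\mathcal H$ of dimension $d$, and satisfy $H_t\preceq h_+I$ and $\bar H\equiv\mathbb EH_t\succeq h_-I$ with $h_->0$. The reward is either the one used in [1] or an additive one,

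$$f_t=-|\delta_t+\xi_t|\qquad\text{or}\qquad f_t=-\ell_t+\xi_t,\tag{3}$$

where $\delta_t\sim\mathcal N(0,\ell_t)$ and $\xi_t\sim\mathcal N(0,\sigma_0^2)$ are drawn afresh and independently.

Put $y_t=f_t^2-\sigma_0^2$ in the first case and $y_t=-f_t$ in the second. Then $y_t$ has mean $\ell_t$ and variance $V(\ell_t)$, equal to $2(\sigma_0^2+\ell_t)^2$ or $\sigma_0^2$. The derivative of its log likelihood with respect to $\ell_t$ is the scaled reward noise, $\psi_t=(y_t-\ell_t)/V(\ell_t)$. This has variance at most $J\equiv1/V(0)$.

Three circuits illustrate the model.

1. *A layer of neurons.* Many neurons share a fixed number of independent Bernoulli inputs $x_t$. Each neuron's error reaches behavior through a hidden Gaussian gain. Then $H_t$ is block diagonal, with blocks $x_tx_t^\top$.
2. *Separate effects.* Each PSP reaches behavior through its own hidden gain. Then $H_t=\mathrm{diag}(h_{t,i})$, where $h_{t,i}$ is a presynaptic spike count, and $d$ is at most the number of presynaptic cells.
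3. *Correlated inputs.* The reward reflects the error averaged over inputs with covariance $H$. Then $H_t=H$ and $d=1$.

A *learner* is any measurable rule that chooses $w_t\in\mathbb R^n$ from the data $\mathcal D_{t-1}$, which consist of a random seed and all earlier $H$ and $f$. We use $\langle\cdot\rangle$ for an expectation combined with an average over time, up to a horizon $T$. A learner's loss is $\mathcal L=\langle\ell_t\rangle$, and $\mathcal L^*$ is the infimum over all learners. All results concern the limit

$$n\to\infty,\qquad d/n\to0,\qquad \tau\ge n^{2+c_0},\qquad T/\tau\to\infty,\tag{4}$$

with $m$ and the positive constants $c_0,s,\sigma_0,h_\pm$ fixed. The natural unit of variance is $\epsilon=(n^2/\tau)^{1/3}$, and the learning time is $T_0=\epsilon\tau$. We divide time into *epochs* of $L=\lceil T_0\log\tau\rceil$ steps, and take $T$ to be a multiple of $L$. An epoch is long compared to learning and short compared to $\tau$.

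To state the best performance, let $Q_t=\mathrm{diag}(2s^2\theta_{t,i}^2)$ be the matrix of drift rates. For $U,Q\succ0$, define $\mathcal I(U)$ and the positive definite matrix $X=X(U,Q)$ by

$$\mathcal I(U)=4J\,\mathbb E[H_tUH_t],\qquad X\,\mathcal I(U)\,X=Q,\tag{5}$$

and set

$$\Lambda(Q)=\inf_{U\succ0}\ \frac1n\operatorname{tr}\bar H\big(U+X(U,Q)\big).\tag{6}$$

These quantities suggest a learning rule. Evaluate $Q$ at the current estimate $\mu_t$, take a nearly minimizing $U$, and use

$$w_t\sim\mathcal N(\mu_t,\epsilon U),\qquad \mu_{t+1}=\mu_t-\frac{2J}{n}\,\epsilon X\,H_t(w_t-\mu_t)\,y_t.\tag{7}$$

**Theorem 1 (the least possible loss).** *In the limit (4),*

$$\mathcal L^*=(1+o(1))\,\epsilon\,\mathbb E\Lambda(Q_t),\tag{8}$$

*and $\mathbb E\Lambda(Q_t)$ stays between two positive constants. For each fixed $\gamma>0$, rule (7), with the safeguards of Sec. S3, has loss at most $(1+\gamma)\mathcal L^*$ for all large $n$. If $H_t$ is constant or diagonal, the infimum (6) is attained with $U=X/2$. For constant $H$,*

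$$\Lambda(Q)=\frac{3}{2n}\operatorname{tr}\Big(\frac{H^{1/2}QH^{1/2}}{2J}\Big)^{1/3}.$$

For diagonal $H_t$ the rule is local, and the synapses sample independently. With the first reward, and $\sigma_i^2=\epsilon X_{ii}$, it reads

$$w_{t,i}\sim\mathcal N\Big(\mu_{t,i},\frac{\sigma_i^2}{2}\Big),\qquad \mu_{t+1,i}-\mu_{t,i}=\frac{\sigma_i^2}{\sigma_0^2}\Big(\frac{f_t^2}{\sigma_0^2}-1\Big)\frac{h_{t,i}}{n}(\mu_{t,i}-w_{t,i}).\tag{9}$$

This has the form of the reinforcement rule of [1], with the sampling variance halved. To leading order, no algorithm does better.

Could a quite different algorithm do equally well? To answer this we need to measure variability without looking inside the algorithm. Define the running mean weight by $\bar w_1=0$ and $\bar w_{t+1}=\bar w_t+(w_t-\bar w_t)/B$, where $B=T_0(d/n)^{1/4}$ is much shorter than the learning time. Let $\hat\theta_t=\mathbb E[\theta_t\mid\mathcal D_{t-1}]$ be the exact posterior mean. For the epoch $t_0<t\le t_0+L$, define

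$$\Sigma_{\rm PSP}=\frac1L\sum_t\mathbb E\big[(w_t-\bar w_t)(w_t-\bar w_t)^\top\mid\mathcal D_{t_0}\big],\tag{10a}$$

$$\Sigma_{\rm post}=\frac1L\sum_t\mathbb E\big[\mathrm{Cov}(\theta_t\mid\mathcal D_{t-1})\mid\mathcal D_{t_0}\big].\tag{10b}$$

Call a learner *$\gamma$-optimal* if $\mathcal L\le(1+\gamma)\mathcal L^*$, where $0\le\gamma\le1$. Call a quantity *small* if it is at most $(C\sqrt\gamma+o(1))\,n\epsilon$, with $C$ depending only on the fixed parameters. For comparison, the total squared weight error is of order $n\epsilon$.

**Theorem 2 (variability is half the uncertainty).** *In the limit (4), every $\gamma$-optimal learner has the following properties.*

*(a) The mean weight is close to the posterior mean: $\langle\|\bar w_t-\hat\theta_t\|^2\rangle$ is small.*

*(b) For any partition of the synapses into blocks $j$ that makes every $H_t$ block diagonal, including the partition with one block,*

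$$\Big\langle\sum_j\big|\operatorname{tr}\bar H_{jj}\big(\Sigma_{\rm PSP}-\tfrac12\Sigma_{\rm post}\big)_{jj}\big|\Big\rangle\quad\text{is small.}\tag{11}$$

*(c) If $H_t$ is constant, then $\langle\|\Sigma_{\rm PSP}-\frac12\Sigma_{\rm post}\|_1\rangle$ is small, where $\|\cdot\|_1$ is the trace norm.*

*Moreover, any learner with $\langle\|w_t-\bar w_t\|^2\rangle=o(n\epsilon)$ has $\mathcal L/\mathcal L^*\to\infty$.*

In the first circuit, the law holds neuron by neuron. The variance that synapses add to the membrane potential is half the posterior variance of the target potential, on average over spike patterns. In the second circuit it holds synapse by synapse. In the third it holds for the covariances as well as the variances.

For diagonal curvature we can say more. In each epoch, with $q_i=2s^2\theta_{t_0,i}^2$, put

$$\sigma_i^2=\epsilon\Big(\frac{q_i}{2J\,\mathbb Eh_{t,i}^2}\Big)^{1/3},\qquad\omega_i=\frac{\epsilon q_i}{\sigma_i^2},\tag{12}$$

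$$\tilde w_{t,i}=\theta_{t,i}-\sum_{t_0<k<t}e^{-\omega_i(t-k)/T_0}\Big[\theta_{k,i}-\theta_{k-1,i}+\frac{2\sigma_i^2}{n}\,h_{k,i}\,(w_{k,i}-\bar w_{k,i})\,\psi_k\Big].\tag{13}$$

**Theorem 3 (uncertainty sets the learning rate).** *If $H_t$ is diagonal, then in the limit (4) both*

$$\Big\langle\sum_i\big|(\Sigma_{\rm post})_{ii}-\mathbb E[\sigma_i^2\mid\mathcal D_{t_0}]\big|\Big\rangle\qquad\text{and}\qquad\big\langle\|\bar w_t-\tilde w_t\|^2\big\rangle$$

*are small for every $\gamma$-optimal learner.*

Equation (13) describes a weight that catches up with its target at rate $\omega_i/T_0$. Reward noise moves it by the product of presynaptic activity, its own fluctuation, and a learning rate proportional to $\sigma_i^2$. Whatever a nearly optimal learner computes internally, its mean weights respond as they would under Bayesian Plasticity.

Equation (12) also makes a prediction. Suppose a weight is held for $k$ time bins per reward, with spike probability $p$ per bin. Then $\mathbb Eh^2=kp+k(k-1)p^2$. At fixed target weight, the log-log slope of variability against firing rate therefore lies between $-1/3$ (at most one spike per reward) and $-2/3$ (many spikes). The slope of $-0.62$ measured in [1] is in this range. So is the $-1/2$ predicted there, and those data do not separate the two accounts.

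## 3 Discussion

We showed that, in large circuits with quadratic loss, low-dimensional curvature and slow drift, near-optimal reward learning forces a link between variability and uncertainty. The sampling proposed in [1] is not exactly optimal, but it is close. For constant or diagonal curvature, sampling with $U=X$ multiplies the loss by at most $2^{5/3}/3\approx1.06$ in the limit (Sec. S3).

In neuroscience, the closest earlier result is that of Malkin et al. [5], who obtained signatures of Bayesian inference from an energetic cost of reliability. Here reliability is free, and variability is still required. Rule (7) itself is a form of weight perturbation [2, 4].

In machine learning, acting on a posterior sample is known as Thompson sampling [6]. Liu et al. [7] argued that under drift one should explore only the uncertainty that future rewards can resolve. Our factor fits that idea, since hindsight halves the steady-state uncertainty about a Brownian target.

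For optimization from noisy rewards, the order of the best regret is known for fixed [8, 9] and changing [10, 11] optima. Sharp constants have recently been obtained in models with a fixed unknown parameter [12, 13]. To our knowledge, the exact constant under drift and the characterization of all nearly optimal learners are new.

Our lower bound builds on the van Trees inequality for filtering [14, 15], and on Bismut's idea of perturbing a process in a direction that depends on its past [16]. The usual inequality counts a steady error as if it were a deliberate fluctuation, so it cannot show that fluctuations are needed. The new step, in Sec. M2.3, removes that contribution at negligible cost.

The results have limits. They do not cover signed error signals, or a single neuron whose $n$ inputs are all visible, as in the simulations of [1]; for that neuron $d$ exceeds $n$. They concern expected variances over an epoch, with discrepancies summed over synapses. And they force fluctuations that are fast compared to learning, but not fresh randomness on every spike. Probabilistic release is one way to supply such fluctuations.

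# Methods

We first collect elementary facts (Sec. M1), and then prove the lower bound (Sec. M2).

## M1 Notation and basic estimates

Write $\Delta=1/T_0$, so that $\Delta^{1/2}=\epsilon/n$. We use $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|x|^2=x^\top\bar Hx$. The positive part of a symmetric matrix $M$ is $M_+$. Constants $C,c>0$ may change from line to line. Let $\mathcal G_t$ contain $\mathcal D_t$ and the targets up to time $t$, and define

$$u_t=\frac{w_t-\bar w_t}{\sqrt\epsilon},\quad b_t=\frac{\bar w_t-\theta_t}{\sqrt\epsilon},\quad e_t=u_t+b_t,\quad\eta_t=\frac{\theta_t-\hat\theta_t}{\sqrt\epsilon},\quad v_t=\frac{\theta_{t+1}-\theta_t}{\sqrt\epsilon}.\tag{M.14}$$

Equation (1) and the log-normal moments give

$$\begin{gathered}\mathbb E\|\theta_{t+k}-\theta_t\|^2\le Cn\epsilon k\Delta,\qquad\mathbb E\|v_t\|^4\le C(n\Delta)^2,\\ \mathbb E\big\|\mathbb E[v_t\mid\mathcal G_t]\big\|^2\le Cn\epsilon\Delta^2,\qquad\mathbb E\big\|\mathbb E[v_tv_t^\top\mid\mathcal G_t]-\Delta Q_t\big\|_1=o(n\Delta).\end{gathered}\tag{M.15}$$

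Call an epoch *good* if, for all $i$ and all $t_0\le t\le t_0+L$,

$$|\lambda_{t,i}|\le\tfrac14\log(1/\epsilon),\qquad|\lambda_{t,i}-\lambda_{t_0,i}|\le\epsilon^{1/4}.\tag{M.16}$$

By (4), $\epsilon\le\tau^{-c}$. Gaussian tail bounds therefore show that an epoch is bad with probability smaller than any power of $1/\tau$. Bad epochs contribute negligibly to any quantity whose second moment is polynomially bounded in $\tau$.

With $M=Q^{1/2}\mathcal I(U)Q^{1/2}$, the solution of (5) is

$$X(U,Q)=Q^{1/2}M^{-1/2}Q^{1/2}=\frac2\pi\int_0^\infty\big(\mathcal I(U)+\omega^2Q^{-1}\big)^{-1}d\omega.\tag{M.17}$$

Thus $X$ decreases with $U$ and increases with $Q$, and it is homogeneous of degrees $-1/2$ and $1/2$ in them.

Since $\mathcal I(I)\succeq4Jh_-^2I$, the choice $U=I$ shows that $\mathbb E\Lambda\le C$. Next, (M.17) gives $X_{ii}^2\ge Q_{ii}/\mathcal I(U)_{ii}$, and $\operatorname{tr}\mathcal I(U)\le C\operatorname{tr}U$. By Hölder's inequality,

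$$\sum_iQ_{ii}^{1/3}\le C(\operatorname{tr}X)^{2/3}(\operatorname{tr}U)^{1/3}.\tag{M.18}$$

Hence $\mathbb E\Lambda\ge c$.

## M2 A lower bound for every learner

It suffices to consider learners with $\mathcal L=O(\epsilon)$. Our estimates are uniform over learners obeying a fixed bound of this kind. In each epoch write $Q=Q_{t_0}$ and

$$U=\frac1L\sum_t\mathbb E[u_tu_t^\top\mid\mathcal G_{t_0}],\qquad P=\frac1L\sum_t\mathbb E[\eta_t\eta_t^\top\mid\mathcal G_{t_0}].$$

### M2.1 Splitting the loss

**Lemma 1.** *We have $\langle\|u_t\|^2+\|b_t\|^2+\|\eta_t\|^2\rangle=O(n)$, and*

$$n\mathcal L/\epsilon\ge\langle\operatorname{tr}\bar H(U+P)\rangle+\langle|\bar w_t-\hat\theta_t|^2\rangle/\epsilon-o(n).\tag{M.19}$$

*Proof.* Because $H_t$ is independent of $e_t$, we have $n\mathcal L/\epsilon=\langle|u_t|^2+|b_t|^2+2u_t^\top\bar Hb_t\rangle$. Square the identity $b_{t+1}=b_t+u_t/B-v_t$, average over time, and drop $|b_{T+1}|^2$. This gives

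$$\langle2u_t^\top\bar Hb_t\rangle\ge-\frac BT\mathbb E|b_1|^2-\frac{\langle|u_t|^2\rangle}{B}-B\langle|v_t|^2\rangle+2B\big\langle(b_t+u_t/B)^\top\bar H\,\mathbb E[v_t\mid\mathcal G_t]\big\rangle.$$

Here $\mathbb E|b_1|^2=O(n/\epsilon)$ and $B/(\epsilon T)\le\tau/T$. Also $B\to\infty$ and $B\Delta\to0$. By (M.15), the right side is at least $-o(1)\,(n+\langle|u_t|^2+|b_t|^2\rangle)$.

Finally, $\bar w_t$ is determined by $\mathcal D_{t-1}$, so $\mathbb E|b_t|^2=\mathbb E|\eta_t|^2+\mathbb E|\bar w_t-\hat\theta_t|^2/\epsilon$. ∎

### M2.2 An integration by parts

Put $\alpha=1-1/\tau$.

**Lemma 2.** *Fix $k_0<t$. Let $A_{k_0}=0$, and for $k_0<k\le t$ let $A_k$ be a bounded $n\times n$ matrix determined by $\mathcal G_{k-1}$. Define*

$$S=\sum_{k_0<k\le t}\Big[\Delta^{-1/2}(A_k-\alpha A_{k-1})^\top\zeta_k+2\Delta^{1/2}\psi_kA_k^\top Q_k^{1/2}H_ke_k\Big].\tag{M.20}$$

*Then $\mathbb E[\eta_tS^\top\mid\mathcal G_{k_0}]=\mathbb E[Q_t^{1/2}A_t\mid\mathcal G_{k_0}]$.*

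*Proof.* Use the coordinates $\chi_k=(\lambda_k-m)/\sqrt{2s^2\epsilon}$, and let $\nabla$ be the gradient in $\chi$ with the data held fixed. Then

$$\chi_k=\alpha\chi_{k-1}+\Delta^{1/2}\zeta_k,\qquad\nabla\ell_k=-2\Delta^{1/2}Q_k^{1/2}H_ke_k.$$

Let $F(\mathcal D_t,\chi_t)$ be bounded, and continuously differentiable in $\chi_t$ with bounded gradient. By the Markov property, $\mathbb E[F\mid\mathcal G_k]$ is a function $F_k(\mathcal D_k,\chi_k)$. Let $\tilde F_k(\mathcal D_{k-1},\chi_k)$ be its average over $H_k$ and $y_k$. Then $F_{k-1}$ is a Gaussian smoothing of $\tilde F_k$, so it too is bounded with bounded gradient.

Write $\mathbb E'$ for expectation given $\mathcal G_{k-1}$. Differentiation under the integral, and Gaussian integration by parts, give

$$\nabla F_{k-1}=\alpha\,\mathbb E'\nabla\tilde F_k,\qquad\mathbb E'[F_k\zeta_k]=\Delta^{1/2}\,\mathbb E'\nabla\tilde F_k,\qquad\mathbb E'\nabla\tilde F_k=\mathbb E'[\nabla F_k+F_k\psi_k\nabla\ell_k].$$

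If $S_k$ is the $k$th summand of (M.20), it follows that

$$\mathbb E'[FS_k]=\mathbb E'[F_kS_k]=\mathbb E'[A_k^\top\nabla F_k]-A_{k-1}^\top\nabla F_{k-1}.$$

Summing over $k$ gives $\mathbb E[FS\mid\mathcal G_{k_0}]=\mathbb E[A_t^\top\nabla F\mid\mathcal G_{k_0}]$.

Apply this to $\eta_{t,i}$, with $\theta_{t,i}$ and $\hat\theta_{t,i}$ smoothly truncated. Since $S$ is square integrable, dominated convergence removes the truncation. The Jacobian of $\eta_t$ is $Q_t^{1/2}$, which proves the claim. ∎

We will repeatedly use the fact that the $\zeta_k$ and $\psi_k$ terms in such sums are orthogonal martingale differences.

### M2.3 Removing the information in slow errors

The reward term of (M.20) contains the whole error, $e_k=u_k+b_k$. The next lemma replaces it by the fluctuation $u_k$ alone. This is possible because $b_k$ changes slowly, so its contribution lies near a subspace of dimension $o(n)$, which we can project out as we go.

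In each epoch, let $\Gamma$ be a matrix and $\Psi(r)$, $r\ge0$, a matrix function, both determined by $\mathcal G_{t_0}$. Put $\Phi=Q^{1/2}\Psi$. For a given $t$ in the epoch, abbreviate $\Psi_k=\Psi((t-k)\Delta)$, likewise $\Phi_k$, and $g_k=\Phi_k^\top H_ku_k$. Define

$$S_t^\circ=\sum_{t_0<k\le t}\Big[\Delta^{-1/2}(\Psi_k-\Psi_{k-1})^\top\zeta_k+2\Delta^{1/2}\psi_kg_k\Big].\tag{M.21}$$

**Lemma 3.** *Suppose $\Psi(r)=0$ for $r\ge a$, with $a$ fixed. Suppose also that the operator norms of $\Gamma,\Psi,\Phi$, and the operator-norm Lipschitz constants of $\Psi,\Phi$, are bounded by a fixed number. Then*

$$\tfrac12\big\langle\|\Gamma\eta_t-S_t^\circ\|^2\big\rangle\le\Big\langle\operatorname{tr}\Gamma P\Gamma^\top-2\operatorname{tr}\Gamma\Phi(0)+\int_0^\infty\big(\|\Psi'\|_F^2+\operatorname{tr}\Phi^\top\mathcal I(U)\Phi\big)dr\Big\rangle+o(n).\tag{M.22}$$

*Proof.* First take $t$ such that $k_0=t-\lceil aT_0\rceil\ge t_0$, so that $\Psi_{k_0}=0$.

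*The projection.* Let $B'=\lceil T_0(d/n)^{1/3}\rceil$, $\beta=B'\Delta$ and $k_j=k_0+jB'$. Note that $\beta\to0$, $B'/B\to0$ and $d/\beta^2=o(n)$. Let $\Pi_j$ be the projector onto the orthogonal complement of

$$\mathrm{span}\{\Phi_{k_i}^\top Hb_{k_i}:H\in\mathcal H,\ 1\le i\le j\},$$

with $\Pi_{-1}=\Pi_0=I$. Set $R_{k_0}=I$ and

$$R_k=\Pi_{j-1}+\frac{k-k_j}{B'}(\Pi_j-\Pi_{j-1})\qquad(k_j<k\le k_{j+1}).$$

If (M.16) has failed before step $k$, set $R_k=0$ instead. Then $R_k$ is determined by $\mathcal G_{k-1}$, and $0\preceq R_k\preceq I$. In a good epoch, $I-R_k$ has rank $O(d/\beta)$ and $\|R_k-R_{k-1}\|_F^2\le d/B'^2$.

Apply Lemma 2 with $A_k=\Psi_kR_k$. Let $S'$ be (M.21) with $g_k$ replaced by $R_kg_k$. We claim that $\mathbb E\|S-S'\|^2=o(n)$, on average over $t$.

*The drift terms.* In a good epoch,

$$A_k-\alpha A_{k-1}-(\Psi_k-\Psi_{k-1})=(\Psi_k-\Psi_{k-1})(R_k-I)+\Psi_{k-1}(R_k-R_{k-1})+A_{k-1}/\tau.$$

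The three terms contribute $O(d/\beta)$, $O(d/\beta^2)$ and $O(n\epsilon^2)$ to $\Delta^{-1}\sum_k\|\cdot\|_F^2$. All are $o(n)$. Bad epochs contribute negligibly.

*The reward terms.* With $\rho_k=Q^{-1/2}Q_k^{1/2}$,

$$A_k^\top Q_k^{1/2}H_ke_k-R_kg_k=R_k\Phi_k^\top(\rho_k-I)H_ke_k+R_k\Phi_k^\top H_kb_k.$$

There are $O(1/\Delta)$ values of $k$, so it suffices to show that each term on the right has mean square $o(n)$ on average.

When $R_k\ne0$, (M.16) holds at step $k-1$. So $\|\rho_k-I\|$ has fourth moment $o(1)$ given $\mathcal G_{k-1}$, uniformly. Also $e_k+v_{k-1}$ is determined by $\mathcal G_{k-1}$. By (M.15), the first term has mean square $o(1)(\mathbb E\|e_k\|^2+n)$.

For the second term, suppose $k_j<k\le k_{j+1}$. If $j\le1$, then $\|\Phi_k\|=O(\beta)$. If $j\ge2$, put $k'=k_{j-1}$. Since $R_k$ annihilates $\Phi_{k'}^\top H_kb_{k'}$, the second term has norm $O(\beta\|b_k\|+\|b_k-b_{k'}\|)$. Now

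$$b_k-b_{k'}=\frac1B\sum_{k'\le l<k}u_l-\frac{\theta_k-\theta_{k'}}{\sqrt\epsilon},\qquad k-k'\le2B'.$$

By Lemma 1 and (M.15), its mean square is on average $O(n(B'/B)^2+n\beta)=o(n)$. This proves the claim.

*Conclusion.* By Lemma 2 and the bounds on $\rho_t$ and $R_t$,

$$\mathbb E[(\Gamma\eta_t)^\top S]=\mathbb E\operatorname{tr}\Gamma\rho_t\Phi(0)R_t=\mathbb E\operatorname{tr}\Gamma\Phi(0)+o(n).$$

By the claim and Lemma 1, the same holds on average with $S'$ in place of $S$. Up to an average error $o(n)$, we therefore have

$$\mathbb E\|\Gamma\eta_t-S'\|^2\le\mathbb E\Big[\|\Gamma\eta_t\|^2-2\operatorname{tr}\Gamma\Phi(0)+\int\|\Psi'\|_F^2+4J\Delta\sum_k\|R_kg_k\|^2\Big].$$

Also $\mathbb E\|S'-S_t^\circ\|^2\le4J\Delta\sum_k\mathbb E\|(I-R_k)g_k\|^2$. Add these, and use $\|Rg\|^2+\|(I-R)g\|^2\le\|g\|^2$. With the same error,

$$\tfrac12\mathbb E\|\Gamma\eta_t-S_t^\circ\|^2\le\mathbb E\Big[\|\Gamma\eta_t\|^2-2\operatorname{tr}\Gamma\Phi(0)+\int\|\Psi'\|_F^2+4J\Delta\sum_k\|g_k\|^2\Big].$$

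For the earlier steps of an epoch, this holds trivially once the term $-2\operatorname{tr}\Gamma\Phi(0)=O(n)$ is omitted. Those steps are a vanishing fraction of the epoch.

Finally, $H_k$ is independent of $\mathcal G_{k-1}$. So, given $\mathcal G_{t_0}$, the average over $t$ of the last term is at most $\Delta\sum_{l\ge0}\operatorname{tr}\Phi(l\Delta)^\top\mathcal I(U)\Phi(l\Delta)$. This is within $O(\Delta\operatorname{tr}U)$ of the corresponding integral. ∎

### M2.4 Variability limits certainty

For fixed $\kappa>0$, let $U_\kappa=U+\kappa I$ and $X_\kappa=X(U_\kappa,Q)$.

**Lemma 4.** $\langle\operatorname{tr}(X_\kappa-P)_+\rangle=o(n)$.

*Proof.* Let $\Gamma$ project onto the positive eigenspace of $X_\kappa-P$, and let $M=Q^{1/2}\mathcal I(U_\kappa)Q^{1/2}$. For $a>1$, let $\varphi(r)$ equal 1 up to $a-1$, fall linearly to 0 at $a$, and vanish afterwards. Take

$$\Psi(r)=\varphi(r)\,e^{-r\sqrt M}\,Y,\qquad Y=\mathbf 1_{[1/a,a]}(M)\,M^{-1/2}Q^{1/2}\Gamma.$$

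Since $Q^{1/2}M^{-1}Q^{1/2}=\mathcal I(U_\kappa)^{-1}\preceq(C/\kappa)I$, we have $\|Y\|^2\le C/\kappa$ and $\|Q^{1/2}\mathbf 1_{[1/a,a]}(M)\|^2\le Ca/\kappa$. So Lemma 3 applies.

We have $\operatorname{tr}\Gamma\Phi(0)=\operatorname{tr}Y^\top\sqrt M\,Y$. Without the cutoff $\varphi$, both $\int\|\Psi'\|_F^2$ and $\int\operatorname{tr}\Phi^\top\mathcal I(U_\kappa)\Phi$ equal half of this. The cutoff changes them by $O(na^2e^{-\sqrt a}/\kappa)$.

The left side of (M.22) is nonnegative and $\mathcal I(U)\preceq\mathcal I(U_\kappa)$, so

$$\langle\operatorname{tr}\Gamma P\rangle\ge\langle\operatorname{tr}Y^\top\sqrt M\,Y\rangle-O(na^2e^{-\sqrt a}/\kappa)-o(n).$$

For $x$ outside $[1/a,a]$, we have $x^{-1/2}\le a^{-1/2}(1+x^{-1})$. Therefore

$$\operatorname{tr}Y^\top\sqrt M\,Y\ge\operatorname{tr}\Gamma X_\kappa-a^{-1/2}(\operatorname{tr}Q+Cn/\kappa).$$

Let $n\to\infty$ and then $a\to\infty$. ∎

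Define the gap $G=\operatorname{tr}\bar H(U_\kappa+X_\kappa)-n\Lambda(Q)\ge0$. Lemmas 1 and 4 give

$$\frac{n\mathcal L}{\epsilon}\ge n\,\mathbb E\Lambda+\langle G\rangle+h_-\langle\|P-X_\kappa\|_1\rangle+\frac{h_-}{\epsilon}\langle\|\bar w_t-\hat\theta_t\|^2\rangle-h_+\kappa n-o(n).\tag{M.23}$$

Since $\kappa$ is arbitrary, this proves the lower bound in Theorem 1.

It also proves the last statement of Theorem 2. Suppose $\langle\operatorname{tr}U\rangle=o(n)$ while $\mathcal L=O(\epsilon)$ along a subsequence. Then (M.18) and Hölder's inequality give $\langle\operatorname{tr}X_\kappa\rangle\ge cn/\sqrt\kappa$. For small $\kappa$ this contradicts (M.23).

# Supplementary Math Note

It remains to show that the bound is attained (Sec. S3), and to describe the learners that nearly attain it (Secs. S4 and S5).

## S3 The sampling rule attains the bound

**The safeguards.** Fix a large $K$ and start from $\mu_1=0$. At the start of each epoch, let $\hat Q$ be diagonal, with entries $2s^2\mu_i^2$ clipped to $[1/K,K]$. Choose $U\succeq I/K$ such that $X=X(U,\hat Q)$ satisfies

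$$\operatorname{tr}\bar H(U+X)\le n\Lambda(\hat Q)+2h_+n/K.$$

Adding $I/K$ to a near minimizer, chosen from a fixed countable dense set, achieves this. For constant or diagonal curvature we use the exact minimizer of Sec. S4, which satisfies $U\succeq cK^{-1/3}I$. In all cases $\operatorname{tr}U\le C_Kn$. These matrices are held fixed during the epoch.

Put $\Omega=X\mathcal I(U)$ and

$$Z=\int_0^\infty e^{-r\Omega^\top}\bar He^{-r\Omega}\,dr+K^{-1}\hat Q^{-1}.$$

By (M.17), $\Omega=\hat Q^{1/2}M^{1/2}\hat Q^{-1/2}$ with $M\succeq cK^{-2}I$. So $\|e^{-r\Omega}\|\le Ke^{-cr/K}$. Using $\Omega X=\hat Q$, we find

$$K^{-2}I\preceq Z\preceq CK^3I,\qquad\Omega^\top Z+Z\Omega\succeq\bar H,\qquad2\operatorname{tr}Z\hat Q=\operatorname{tr}\bar HX+2n/K.\tag{S.24}$$

After each update (7), project $\mu$ onto the box $[0,\epsilon^{-1/4}]^n$ in the norm $\|x\|_Z^2=x^\top Zx$. For diagonal curvature $Z$ is diagonal, so each synapse simply clips its own value.

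**One step.** In this section only, let $u_t=(w_t-\mu_t)/\sqrt\epsilon$ and $b_t=(\mu_t-\theta_t)/\sqrt\epsilon$. The scaled update before projection is $g_t=-2J\Delta^{1/2}XH_tu_ty_t$. In good epochs the target lies in the box, so projection can only reduce the error. Hence

$$\mathbb E\|b_{t+1}\|_Z^2\le\mathbb E\|b_t+g_t-v_t\|_Z^2+o(n\Delta).$$

Condition on the past and on $\theta_t$. Since $\ell_t=\Delta^{1/2}(u_t+b_t)^\top H_t(u_t+b_t)$ and the odd moments of $u_t$ vanish, $g_t$ has mean $-\Delta\Omega b_t$.

The second moment of $y_t$ given $\ell_t$ is $1/J+O(\ell_t+\ell_t^2)$. The term $1/J$ contributes $\Delta\operatorname{tr}Z\hat Q$ to the mean of $\|g_t\|_Z^2$. For the remainder, use $\ell_t\le C\epsilon(\|u_t\|^2+\|b_t\|^2)/n$. Apply Cauchy–Schwarz given $H_t$, recalling that each moment norm of a nonnegative Gaussian quadratic form is at most a constant times its mean. The remainder is at most

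$$C_K\Delta\big(n\epsilon+\epsilon\|b_t\|^2+\epsilon^2\|b_t\|^4/n\big).$$

When the target is in the box, $\epsilon\|b_t\|^2/n\le\epsilon^{-1/2}$, so this is $o(\Delta)(n+\|b_t\|^2)$. The terms involving $v_t$ are controlled by (M.15). Altogether,

$$\mathbb E\|b_{t+1}\|_Z^2-\mathbb E\|b_t\|_Z^2\le\Delta\Big[-(1-o(1))\,\mathbb E|b_t|^2+\mathbb E\operatorname{tr}Z(\hat Q+Q_t)+o(n)\Big].\tag{S.25}$$

**Summing over time.** By (S.24) and (S.25), one epoch multiplies $\mathbb E\|b\|^2$ by at most $C_K\tau^{-c_K}$ and adds at most $C_Kn$. So at the start of epoch $j$, $\mathbb E\|b\|^2\le C_Kn(1+2^{-j}/\epsilon)$.

Sum (S.25) over all steps and divide by $T\Delta$. The terms from the epoch boundaries total $O(n/\log\tau+n\tau/T)=o(n)$. Using (S.24) again,

$$\frac{n\mathcal L}{\epsilon}=\langle\operatorname{tr}\bar HU+|b_t|^2\rangle\le\langle\operatorname{tr}\bar H(U+X)\rangle+\frac{2n}{K}+CK^3\langle\operatorname{tr}(Q_t-\hat Q)_+\rangle+o(n).\tag{S.26}$$

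**Removing the clipping.** The bound on $b$ and (M.15) show that the entries of $\hat Q$ differ from the clipped entries of $Q_t$ by $o(1)$ on average. Let $q$ have the law of one diagonal entry of $Q_t$. Then

$$\langle\operatorname{tr}(Q_t-\hat Q)_+\rangle\le n\,\mathbb E(q-K)_++o(n).$$

It remains to compare $\Lambda(\hat Q)$ with $\Lambda(Q_t)$. Let $Q'$ be the entrywise minimum of $\hat Q$ and $(1+1/K)Q_t$. It differs from $\hat Q$ in $N$ places, where $\langle N\rangle\le n\Pr(q<1/K)+o(n)$.

For any $U\succeq I/K$, the integrands of (M.17) for $\hat Q$ and $Q'$ differ by a positive semidefinite matrix of rank at most $N$. Its trace is at most $\min(CKN,Kn/\omega^2)$. Integrating gives

$$\Lambda(\hat Q)\le(1+1/K)\Lambda(Q_t)+C/K+CK\sqrt{N/n}.$$

Both log-normal tails decay faster than any power of $K$. So all these errors vanish if we let $n\to\infty$ and then $K\to\infty$. This proves the upper bound in Theorem 1.

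The proof of (S.26) used only $U\succeq I/K$ and $\operatorname{tr}U\le C_Kn$. If the minimizer has $U=X/2$, multiplying $U$ by $2^{2/3}$ makes $U=X$, and multiplies $U+X$ by $2^{5/3}/3$. This gives the factor quoted in the Discussion.

## S4 The relationship between variability and uncertainty

We first prove two deterministic facts. Let $U\succ0$, $X=X(U,Q)$ and $G=\operatorname{tr}\bar H(U+X)-n\Lambda(Q)$.

**Block diagonal curvature.** Any positive definite $M$ satisfies $(M^{-1})_{jj}\succeq(M_{jj})^{-1}$. By (M.17), $X_{jj}$ is therefore at least the solution of (5) for block $j$ alone, with equality if $U$ is block diagonal. So $n\Lambda=\sum_j\Lambda_j$, where $\Lambda_j$ is the unnormalized infimum for block $j$.

Fix $j$, and write $x^3=\operatorname{tr}\bar H_{jj}U_{jj}$ and $2z^3=\operatorname{tr}\bar H_{jj}X_{jj}$. Rescaling $U_{jj}$ shows that

$$\Lambda_j\le\min_{k>0}\big(kx^3+2k^{-1/2}z^3\big)=3xz^2.$$

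Thus $G_j\equiv x^3+2z^3-\Lambda_j\ge(x-z)^2(x+2z)$. Since $(x^2+xz+z^2)^2\le4(x+2z)(x^3+2z^3)$, we obtain

$$|x^3-z^3|\le2\sqrt{G_j(G_j+\Lambda_j)},\qquad|3z^3-\Lambda_j|\le G_j+|x^3-z^3|.\tag{S.27}$$

Because $\sum_jG_j=G$, Cauchy–Schwarz bounds the sum over $j$ of either left side by $C\sqrt{G(G+n\Lambda)}$.

For a block containing one synapse, the minimizer is

$$2U_{ii}=X_{ii}=\Big(\frac{Q_{ii}}{2J\,\mathbb Eh_{t,i}^2}\Big)^{1/3},\qquad\text{with}\quad\Lambda_i=\tfrac32\bar H_{ii}X_{ii}.\tag{S.28}$$

**Constant curvature.** Multiply $U$, $X$ and $Q$ by $H^{1/2}$ on both sides. This changes trace norms by bounded factors, and lets us assume $H=I$. Put $Y=(Q/2J)^{1/3}$, so that $2U=X^{-1}Y^3X^{-1}$. Let $x_i$ and $z_j$ be the eigenvalues of $X$ and $Y$, and let $c_{ij}$ be the squared inner products of their eigenvectors. Then

$$\operatorname{tr}(U+X)-\tfrac32\operatorname{tr}Y=\sum_{ij}c_{ij}\frac{(x_i-z_j)^2(2x_i+z_j)}{2x_i^2}.$$

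So the minimum is $\frac32\operatorname{tr}Y$, attained at $2U=X=Y$, and the sum equals $G$. This completes Theorem 1.

Now put $W=X^{-1}Y^{3/2}$, so that $2U=WW^\top$. By the mean value theorem,

$$\|W-X^{1/2}\|_F^2=\sum_{ij}c_{ij}\frac{(z_j^{3/2}-x_i^{3/2})^2}{x_i^2}\le\tfrac92G.$$

Consequently

$$\|2U-X\|_1\le\|W-X^{1/2}\|_F\big(\|W\|_F+\|X^{1/2}\|_F\big)\le C\sqrt{G(G+n\Lambda)}.\tag{S.29}$$

**Proof of Theorem 2.** Return to the notation of Sec. M2. For a $\gamma$-optimal learner, Theorem 1 and (M.23) show that each of

$$\langle G\rangle,\qquad\langle\|P-X_\kappa\|_1\rangle,\qquad\langle\|\bar w_t-\hat\theta_t\|^2\rangle/\epsilon$$

is at most $C(\gamma+\kappa)n+o(n)$, with $C$ independent of $\kappa$. Letting $\kappa\to0$ gives (a).

Apply (S.27) and (S.29) to $(U_\kappa,X_\kappa)$, and average using Cauchy–Schwarz. Replace $(U_\kappa,X_\kappa)$ by $(U,P)$, and let $\kappa\to0$. This gives (b) and (c) with $\epsilon U$ and $\epsilon P$ in place of $\Sigma_{\rm PSP}$ and $\Sigma_{\rm post}$. Finally,

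$$\Sigma_{\rm PSP}=\epsilon\,\mathbb E[U\mid\mathcal D_{t_0}],\qquad\Sigma_{\rm post}=\epsilon\,\mathbb E[P\mid\mathcal D_{t_0}],$$

so Jensen's inequality gives (b) and (c) as stated. ∎

The same argument, using the second inequality in (S.27) together with (S.28), proves the first claim of Theorem 3.

## S5 The learning rate

It remains to prove the second claim of Theorem 3. We write $o_a(n)$ for a quantity whose ratio to $n$ vanishes when first $n\to\infty$ and then $a\to\infty$.

Let $X_i=\sigma_i^2/\epsilon$. Apply Lemma 3 with $\Gamma=\bar H^{1/2}$ and the diagonal function

$$\Phi_{ii}(r)=\varphi(r)\,\mathbf 1_{[1/a,a]}(\omega_i^2)\,\Phi^\infty_{ii}(r),\qquad\Phi_{ii}^\infty(r)=\bar H_{ii}^{1/2}X_ie^{-\omega_ir}.$$

Direct integration, using $\omega_i=q_i/X_i=2JX_i^2\,\mathbb Eh_{t,i}^2$, gives

$$\Big\langle2\operatorname{tr}\Gamma\Phi(0)-\int\|\Psi'\|_F^2\Big\rangle=n\,\mathbb E\Lambda+o_a(n),\qquad\int\operatorname{tr}\Phi^\infty\mathcal I(U)\Phi^\infty=\operatorname{tr}\bar HU.$$

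Put $D=\operatorname{tr}\bar HU-\int\operatorname{tr}\Phi\,\mathcal I(U)\Phi\ge0$. Lemmas 1 and 3 and Theorem 1 then give

$$\tfrac12\langle\|\Gamma\eta_t-S_t^\circ\|^2\rangle+\langle D\rangle\le\langle\operatorname{tr}\bar H(P+U)\rangle-n\,\mathbb E\Lambda+o_a(n)\le C\gamma n+o_a(n).\tag{S.30}$$

We now compare $S_t^\circ$ with $\Gamma(\theta_t-\tilde w_t)/\sqrt\epsilon$. The term $k=t$ of (M.21) has mean square $O(n\Delta)$ on average, and can be dropped.

The reward sums then differ only in that $\Phi^\infty$ replaces $\Phi$. We have $(\Phi^\infty_{ii}-\Phi_{ii})^2\le(\Phi^\infty_{ii})^2-\Phi_{ii}^2$. Also, the Riemann sum of the decreasing function $(\Phi_{ii}^\infty)^2$ over positive lags is at most its integral. So the two sums differ in mean square by at most $\langle D\rangle+o(n)$.

In the drift sum, replace $v_{k-1,i}$ by $\sqrt{q_i\Delta}\,\zeta_{k,i}$. By (1), the difference has a conditional mean of size $O(\epsilon^{1/2}\Delta)$ in $L^2$, and a martingale part of variance $O(\Delta\epsilon\log\tau)$. Over at most $L$ steps, the resulting error has mean square $O(\epsilon\log^2\tau)=o(1)$ per synapse. The coefficient of $\zeta_{k,i}$ is now $\sqrt{\bar H_{ii}q_i\Delta}\,e^{-\omega_i(t-k)\Delta}$. This agrees with (M.21) apart from truncation and discretization, which contribute $o_a(n)$.

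Combining these estimates with (S.30) and letting $a\to\infty$ gives $\langle\|\hat\theta_t-\tilde w_t\|^2\rangle\le(C\gamma+o(1))\,n\epsilon$. Theorem 2(a) lets us replace $\hat\theta_t$ by $\bar w_t$, which completes the proof. ∎
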